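# Local Minimax Risk of Non-Crossing Quantile Planes over High Dimensional Convex Predictor Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of predictors, forcing estimated quantile planes not to cross has no first order effect on their accuracy. We determine its effect when the number of predictors $p$ diverges, $p=o(n)$, and the planes are ordered over a known convex domain. At a fixed quantile level $\tau$, the local minimax squared error is asymptotic to $\{kV_\tau+(p-k)V_{\rm loc}\}/n$. Here $V_\tau$ is the semiparametric variance bound per coordinate, $V_{\rm loc}\le V_\tau$ is the reciprocal Fisher information for a location shift, and $k$ is computed from the Steiner polynomial of the polar body of the domain. The formula holds outside a logarithmically small set of critical sample sizes, where we obtain two-sided bounds. We assume smooth conditional densities, a fourth moment bound, a reasonably central predictor mean, and an isotropy condition that is automatic for homoscedastic models and for log-concave predictors. For uniform predictors on any convex body, $k/p$ falls from one to zero at $p\asymp\sqrt n$, with no logarithmic factor. For independent balanced factors or uniform additive splines, a covariate with $K$ degrees of freedom counts towards $k$ when $K\gg p^2/n$ and not when $K\ll p^2/n$.

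## 1. Introduction

Linear quantile regression (Koenker and Bassett, 1978) becomes a full statistical model when
$$Q_Y(t|x)=\beta_0(t)+x^T\beta(t),\qquad t\in(0,1),\ x\in\mathcal X, \tag{1}$$
is assumed at all levels together. The planes must then be ordered over the predictor space $\mathcal X\subset\mathbb R^p$. Yang and Tokdar (2015) characterized all such families for any bounded convex $\mathcal X$. They argued that joint estimation borrows information across levels and that the shape of $\mathcal X$ matters. Their evidence on accuracy is numerical, and their asymptotic theory concerns weak posterior consistency. This leaves open how much information can be borrowed, and how the amount depends on $\mathcal X$.

For fixed $p$, the ordering itself contributes nothing to first order. Under a correct and regular model, constrained estimates (Bondell, Reich and Wang, 2010) and rearranged estimates (Chernozhukov, Fernández-Val and Galichon, 2010) have the same limit laws as unconstrained ones. Chen, Lin, Wang and Ying (2017) derived the efficient score for (1) and an efficient one-step estimator on a grid of levels. Their bound does not involve the ordering constraint, and at a homoscedastic model it equals the Koenker–Bassett variance.

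Larger gains are possible if the slopes are assumed equal at all levels, as in composite quantile regression (Zou and Yuan, 2008). Szendrei, Bhattacharjee and Schaffer (2024) observed that non-crossing over a rectangle is a fused lasso constraint, which pulls the estimates towards this parallel model. They studied the resulting gain by simulation.

In this paper we calculate the gain when $p\to\infty$ and $p/n\to0$. Under the conditions of Section 2, and away from critical sample sizes,
$$n\times\text{local minimax risk}=kV_\tau+(p-k)V_{\rm loc}+o(p). \tag{2}$$
Thus $k$ directions cost what fixed dimensional theory predicts. The remaining directions cost only as much as in a location model with known error densities. For normal errors $V_\tau/V_{\rm loc}$ is about $1.6$ at the median, $2.9$ at $\tau=0.9$ and $14$ at $\tau=0.99$. No sparsity or equality of slopes is assumed. The domain enters only through $k$, which is computed from the convex set underlying the Yang–Tokdar parametrization.

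Related geometric quantities are known for Gaussian means under convex constraints. Local entropy determines the minimax risk up to constant factors (Neykov, 2023). Intrinsic volumes determine minimax coding regret (Mourtada, 2023), and their conic versions define the statistical dimension of Amelunxen et al. (2014). To get the exact constant in (2) we replace the constraint set by the ellipsoid of Milman (1986). This approximation loses a factor $e^{Cp}$ in covering numbers. We show that the loss disappears from the risk once the resolution is changed by an arbitrarily slowly growing factor.

Section 2 states the main result and Section 3 gives an estimator. Section 4 evaluates $k$ for two large classes of predictor spaces. The longer proofs are in Appendix A.

## 2. A geometric theory of borrowing across quantiles

### 2.1 The free dimension of a predictor space

We observe $n$ independent copies of $(X,Y)$, where $X$ has a known law on a known compact convex set $\mathcal X$. After an affine transformation, $\mathrm EX=0$ and $\mathrm EXX^T=\mathrm{Id}$, so zero is interior to $\mathcal X$. Write $Z=(1,X^T)^T$, $z=(1,x^T)^T$ and $\theta=(\beta_0,\beta^T)^T$. Then $\|\hat\theta-\theta(\tau)\|^2$ is the squared error of the fitted plane, averaged over the predictors.

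Everything may depend on $n$ except the level $\tau\in(0,1)$ and a constant $A\ge1$. Throughout,
$$p\to\infty,\qquad r:=\sqrt{p/n}\to0 .$$
Constants $c,C$ do not depend on $n$. We write $B$ for the Euclidean unit ball, $|K|$ for volume, $K^\circ$ for the polar of $K$, and $N(K,K')$ for the number of translates of $K'$ needed to cover $K$. For functions of $X$, $\|\cdot\|_q$ is the $L^q$ norm.

Let
$$\mathcal P=\{b:1+x^Tb\ge0\text{ for all }x\in\mathcal X\}=-\mathcal X^\circ .$$
Theorem 1 of Yang and Tokdar (2015) says that $z^T\dot\theta>0$ on $\mathcal X$ exactly when $\dot\beta_0>0$ and $\dot\beta/\dot\beta_0$ is interior to $\mathcal P$. By Steiner's formula, $|\mathcal P+\epsilon B|=\sum_{j=0}^pc_j\epsilon^{p-j}$ with all $c_j>0$.

**Definition 1.** The *free dimension* of $\mathcal X$ at resolution $\epsilon$ is
$$k(\epsilon)=\frac{\sum_jj\,c_j\epsilon^{-j}}{\sum_jc_j\epsilon^{-j}} .$$
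A sequence of problems is *non-critical* if $k(r/T)-k(Tr)=o(p)$ for every fixed $T>1$.

The function $k$ is the mean of an exponential family, and it decreases from $p$ to $0$. Differentiation shows that
$$h(\epsilon):=\log\frac{|\mathcal P+\epsilon B|}{|\epsilon B|}=\int_\epsilon^\infty k(s)\frac{ds}s. \tag{3}$$

Most sample sizes are non-critical. For a fixed domain, treating $n$ as a real variable,
$$\int_0^\infty\{k(r/T)-k(Tr)\}\frac{dn}n=4p\log T.$$
So the difference exceeds $\eta p$ only on a set of $dn/n$ measure at most $4\eta^{-1}\log T$, whatever the dimension and the domain. By comparison, the range $p\le n\le p^2$ has measure $\log p$.

### 2.2 Model space and two information bounds

We impose two conditions on the predictors:

- **(D1)** $\mathrm E\|X\|^4\le Ap^2$.
- **(D2)** $|\mathcal X|\,|\mathcal P|\le A^p|B|^2$.

Condition (D2) restricts the position of the mean and allows any shape of $\mathcal X$. By Santaló's inequality (Appendix A.1), it holds whenever the mean lies in the copy of $\mathcal X$ shrunk about its centroid by the factor $1-1/A$.

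Let $f(t,x)=1/\{z^T\dot\theta(t)\}$, the conditional density at the $t$-th conditional quantile. Let $\mathcal M(A)$ consist of the $C^3$ curves $\theta$ such that, for every $x\in\mathcal X$, we have $f(0+,x)=f(1-,x)=0$ and
$$\{t(1-t)\}^A\le f\le A,\qquad|\partial_tf|\le A\{t(1-t)\}^{-1/3},\qquad|\partial_t^2f|\le\{t(1-t)\}^{-A}. \tag{4}$$
For suitable $A$ this covers linear models with normal, logistic or Student-t errors. It also covers their heterogeneous versions in which $1+x^T\dot\beta/\dot\beta_0$ is bounded away from zero and is bounded together with two $t$-derivatives.

We say that $\theta$ is *isotropic* if
$$\sup_{s,t}\big\|\mathrm E\big[\{f(s,X)f(t,X)-\mathrm Ef(s,X)f(t,X)\}ZZ^T\big]\big\|_F^2=o(p). \tag{5}$$
A homoscedastic model is isotropic under every predictor law. Every $\theta\in\mathcal M(A)$ is isotropic if
$$\sup_{\|M\|_{op}\le1}\mathrm{Var}(X^TMX)=o(p^2). \tag{6}$$
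Indeed, the matrix $M$ in (5) has bounded operator norm, and $\|M\|_F^2=\mathrm{Cov}\{f(s,X)f(t,X),Z^TMZ\}=o(p)$.

For a function $g$ on $(0,1)$ put
$$w_g(x)=\int_0^1[\partial_t\{g(t)f(t,x)\}]^2dt,\qquad I(g)=\mathrm Ew_g(X).$$
This is the Fisher information for adding a multiple of $g$ to the quantile function. Define
$$V_\tau=\sup_{0\ne g\in C_c^\infty(0,1)}\frac{g(\tau)^2}{I(g)},\qquad V_{\rm loc}=\frac1{I(1)} .$$
The first is a scalar form of the variational bound of Chen et al. (2017). Both are bounded away from zero and infinity on $\mathcal M(A)$, and $V_{\rm loc}\le V_\tau$ (see Lemma 10). In a homoscedastic model, $V_\tau=\tau(1-\tau)/f(\tau)^2$ and $1/V_{\rm loc}$ is the Fisher information of the error density.

### 2.3 The local minimax risk

For $\theta^*\in\mathcal M(A)$, let $\mathcal N(\theta^*)$ be the set of $\theta\in\mathcal M(2A)$ with
$$\sup_t\|Z^T\{\theta(t)-\theta^*(t)\}\|_4+\sup_t\|Z^T\{\dot\theta(t)-\dot\theta^*(t)\}\|_4\le r^{2/3}.$$
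This neighborhood shrinks, but it is much wider than the estimation error $r$. Define
$$R_n=\inf_{\hat\theta}\sup_{\theta\in\mathcal N(\theta^*)}\mathrm E_\theta\|\hat\theta-\theta(\tau)\|^2 .$$

**Theorem 1.** *Assume (D1) and (D2). Let $\theta^*\in\mathcal M(A)$ be isotropic, and evaluate $V_\tau$ and $V_{\rm loc}$ at $\theta^*$. For every sequence $T\to\infty$, however slow,*
$$k(Tr)(V_\tau-V_{\rm loc})-o(p)\ \le\ nR_n-pV_{\rm loc}\ \le\ k(r/T)(V_\tau-V_{\rm loc})+o(p).$$
*In particular, along every non-critical sequence,*
$$nR_n=k(r)V_\tau+\{p-k(r)\}V_{\rm loc}+o(p).$$

The proof is in Appendix A.3. The next lemma is our main tool for evaluating $k$.

**Lemma 2.** *Let $\mathcal E$ be a centered ellipsoid with $N(\mathcal P,\mathcal E),N(\mathcal E,\mathcal P)\le e^{Cp}$. Let $\nu(\epsilon)$ count its semi-axes longer than $\epsilon$. There is $C'$, depending only on $C$, such that for all $\epsilon>0$ and $T>1$,*
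$$k(T\epsilon)\le\nu(\epsilon)+C'p/\log T,\qquad\nu(T\epsilon)\le k(\epsilon)+C'p/\log T .$$

*Proof.* The volumes of $\mathcal P+\epsilon B$ and $\mathcal E+\epsilon B$ agree within a factor $e^{Cp}$. Let $\mathcal E_\epsilon$ be obtained by replacing each semi-axis $a_i$ with $\max(a_i,\epsilon)$. Then $\mathcal E_\epsilon\subset\mathcal E+\epsilon B\subset2\mathcal E_\epsilon$, so
$$\Big|h(\epsilon)-\int_\epsilon^\infty\nu(s)\frac{ds}s\Big|\le(C+\log2)p .$$
By (3), the $ds/s$ integrals of $k$ and $\nu$ over $[\epsilon,T\epsilon]$ differ by at most $2(C+\log 2)p$. Both functions are non-increasing, which gives the result. ∎

## 3. Efficient estimation by projection

### 3.1 The estimator

Fix a grid $0=t_0<t_1<\dots<t_m<t_{m+1}=1$ with $t_l=\tau$. Write $\theta_j=\theta(t_j)$ and $f_j=f(t_j,\cdot)$. Let $(\Gamma^{jk})$ be the inverse of the $m\times m$ matrix $(t_j\wedge t_k-t_jt_k)$.

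Start from pilot values $\bar\theta_j$ and $\bar f_j$, where the $\bar f_j$ take values in a fixed compact subset of $(0,\infty)$. Define the block matrix $\mathbf H$ and the block vector $\psi$ by
$$\mathbf H_{jk}=\Gamma^{jk}\,\mathrm E[\bar f_j\bar f_kZZ^T],\qquad\psi_j(x,y)=z\bar f_j(x)\sum_k\Gamma^{jk}\big(t_k-1\{y\le z^T\bar\theta_k\}\big).$$
The vector $\check\theta=\bar\theta+\mathbf H^{-1}n^{-1}\sum_i\psi(X_i,Y_i)$ is a version of the one-step estimator of Chen et al. (2017). We project it onto the cone of non-crossing planes:
$$\hat\theta=\arg\min_{\vartheta\in\mathcal K}(\vartheta-\check\theta)^T\mathbf H(\vartheta-\check\theta),\qquad\mathcal K=\{\vartheta:z^T\vartheta_1\le\dots\le z^T\vartheta_m\text{ for all }x\in\mathcal X\}. \tag{7}$$
This is a convex program, and it does not require $k$ to be computed.

Put $e_1=\max_j\|Z^T(\bar\theta_j-\theta_j)\|_4$ and $e_2=\max_j\|\bar f_j-f_j\|_4$. Call the pilot *accurate* if $e_2\to0$ and $e_1(e_1+e_2)=o(r)$. The center $\theta^*$ supplies an accurate pilot throughout $\mathcal N(\theta^*)$.

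**Theorem 3.** *Assume (D1), (D2) and non-criticality, and let the true $\theta\in\mathcal M(A)$ be isotropic. For each $\eta>0$ there is a grid, depending only on $\eta$, $A$ and $\tau$, with the following properties.*

*(a) With any accurate non-random pilot,*
$$n\mathrm E\|\hat\theta_l-\theta(\tau)\|^2\le k(r)V_\tau+\{p-k(r)\}V_{\rm loc}+\eta p+o(p).$$

*(b) Suppose also that $\|X^Tb\|_4\le A\|b\|$ for all $b$. Then a pilot can be built from Koenker–Bassett fits to $o(n)$ held-out observations, so that the bound in (a) holds for the conditional risk given those observations, with $o_P(p)$ in place of $o(p)$.*

### 3.2 The convex hull of the observed predictors

In applications, Yang and Tokdar (2015) use the convex hull of $X_1,\dots,X_n$ as the domain. In high dimension this hull can be too small to give the estimator (7) any first order gain.

**Theorem 4.** *Assume (D1) and $\max_i\|X_i\|^2=o_P(n/\log n)$. Let $\theta\in\mathcal M(A)$ be isotropic, and fix a grid and an accurate non-random pilot. If $\mathcal X$ is replaced in (7) by the hull of the observed predictors, then*
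$$n\mathrm E\|\hat\theta_l-\theta(\tau)\|^2=n\mathrm E\|\check\theta_l-\theta(\tau)\|^2+o(p)\ge pV_\tau-o(p).$$

Theorems 3 and 4 are proved in Appendix A.4.

## 4. Case studies

### 4.1 Uniform predictors on an arbitrary convex body

**Theorem 5.** *Let $X$ be uniform on any convex body, and let $\theta^*\in\mathcal M(A)$ be arbitrary. Then*
$$\frac npR_n=V_\tau+o(1)\ \text{ if }p^2/n\to0,\qquad\frac npR_n=V_{\rm loc}+o(1)\ \text{ if }p^2/n\to\infty .$$
*In both cases Theorem 3(b) applies.*

*Proof.* Log-concave laws satisfy $\|X^Tb\|_4\le C\|b\|$, which gives (D1). Condition (D2) holds because zero is the centroid. A standardized log-concave law has Poincaré constant at most $C\log p$ (Klartag, 2023). So the variance in (6) is $O(p\log p)$, and $\theta^*$ is isotropic.

We use two further results. The slicing theorem (Klartag and Lehec, 2024, building on Guan, 2024) states that $|\mathcal X|\ge c^p$ in our normalization. Fathi (2018, Theorem 1.1 and equation (2)) proves that, for a centered $X$ and any $W$ with densities and finite second moments,
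$$\mathrm{Ent}(X)+\mathrm{Ent}(W)\le\sup\mathrm EX^TW+p\log2\pi .$$
Here $\mathrm{Ent}$ is differential entropy and the supremum is over couplings.

Take $W$ uniform on $-p(\mathcal P+p^{-1/2}B)$. Then $X^TW\le p+\sqrt p\|X\|$, so the supremum is at most $2p$. It follows that $|\mathcal P+p^{-1/2}B|\le(C/p)^p$, and hence
$$h(p^{-1/2})\le Cp .$$
In the other direction, $|\mathcal X|\le(2\pi e)^{p/2}$ because the normal law maximizes entropy. The Bourgain–Milman inequality (Appendix A.1) then gives $|\mathcal P|\ge c^p|p^{-1/2}B|$, so
$$h(p^{-1/2}/T)\ge p\log T-Cp .$$
By (3) and monotonicity,
$$k(Tp^{-1/2})\le Cp/\log T,\qquad k(p^{-1/2}/T)\ge p-Cp/\log T .$$
Since $r/p^{-1/2}=p/\sqrt n$, both regimes are non-critical, with $k(r)/p\to1$ and $k(r)/p\to0$ respectively. ∎

### 4.2 Factors and additive splines

Consider $d$ independent covariates, each uniform on $[0,1]$. Expand the $j$-th in the centered splines of a fixed degree with equally spaced knots, a space of dimension $K_j\ge1$. Degree zero gives a balanced factor with $K_j+1$ levels. Let $X=(X_{(1)},\dots,X_{(d)})$ collect orthonormal bases of these spaces, so that $p=\sum_jK_j$. Let $\mathcal X$ be the convex hull of the support of $X$.

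**Theorem 6.** *These predictors satisfy (D1) and (D2). They satisfy (6) if $\max_jK_j=o(p)$. If $\sum_jK_j1\{T^{-1}\le nK_j/p^2\le T\}=o(p)$ for every $T>1$, then the sequence is non-critical and*
$$k(r)=\sum_{j:\,K_j>p^2/n}K_j+o(p).$$

*Proof.* By stability of B-splines (de Boor, 1976), the $L^q$ norm of a spline is equivalent to $(K_j+1)^{-1/q}$ times the $\ell_q$ norm of its coefficients. The constants depend only on the degree. Hence $\|X_{(j)}\|^2\le CK_j$, which gives (D1). By independence, the variance in (6) is at most $C\sum_jK_j^2+2p$.

Let $B_{j,q}=\{b_j:\|X_{(j)}^Tb_j\|_q\le1\}$. The $\ell_1$ ball of radius $K+1$ in $\mathbb R^{K+1}$ is covered by $e^{CK}$ unit cubes. Among parallel sections of a symmetric convex body the central one has the largest volume. Restricting to the hyperplane of centered splines therefore gives $|B_{j,1}|\le e^{CK_j}|B_{j,\infty}|$.

Now define
$$D_q=\Big\{b:\sum_j\|X_{(j)}^Tb_j\|_q\le1\Big\},\qquad\mathcal E=\Big\{b:\sum_j\frac p{K_j}\|b_j\|^2\le1\Big\}.$$
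Since $|D_q|=\prod_j(K_j!\,|B_{j,q}|)/p!$, Stirling's formula shows that $D_1$, $D_2$, $D_\infty$ and $\mathcal E$ all have volume $e^{O(p)}p^{-p}\prod_jK_j^{K_j/2}$.

The domain is a product, and a centered variable has $L^1$ norm at most twice the absolute value of its minimum. So $D_\infty\subset\mathcal P\subset2D_1$. Cauchy–Schwarz gives $\mathcal E\subset D_2\subset D_1$. By the covering bound (8) below, $\mathcal E$ satisfies the hypothesis of Lemma 2. Its semi-axes are $\sqrt{K_j/p}$, with multiplicity $K_j$, and they exceed $r$ exactly when $K_j>p^2/n$. Lemma 2 gives the claims about $k$.

Finally, $\mathcal X\subset D_\infty^\circ$, so Santaló's inequality gives $|\mathcal X||\mathcal P|\le|D_\infty^\circ||2D_1|\le C^p|B|^2$. ∎

With $d$ covariates of equal size, the transition occurs at $n\asymp pd$. A single spline covariate, as in the motorcycle example of Yang and Tokdar (2015), has $k(r)\sim p$ whenever $p=o(n)$. Intermediate values also occur. One factor with $p/2$ degrees of freedom and $p/2$ binary covariates give $k(r)\sim p/2$ throughout $p\ll n\ll p^2$.

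## 5. Discussion

Theorem 1 concerns the total error of a fitted plane. A gain in most directions is compatible with no gain in a few prespecified coefficients, so there is no conflict with fixed dimensional efficiency bounds. The theorem also measures the strength of assumption (1). When $k(r)=o(p)$, the model allows detectable heterogeneity in only a small part of the slope space. We have not studied the bias that arises when (1) is false.

At critical sample sizes we have only the two bounds of Theorem 1. Extreme levels and $p$ proportional to $n$ are not covered. It also remains open whether a posterior distribution built on the Yang–Tokdar parametrization attains (2).

## Appendix A. Technical details

### A.1 Auxiliary results

We use the following facts about convex bodies in $\mathbb R^p$; see Artstein-Avidan, Giannopoulos and Milman (2015).

- *Rogers–Shephard:* $|K-K|\le4^p|K|$.
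- *Santaló:* $|K||K^\circ|\le|B|^2$ if the centroid of $K$ is zero.
- *Bourgain–Milman:* $|K||K^\circ|\ge c^p|B|^2$ if zero is interior to $K$.
- *Milman:* for symmetric $K$ there is a centered ellipsoid $\mathcal E$ with $N(K,\mathcal E)$, $N(\mathcal E,K)$ and $N(K^\circ,\mathcal E^\circ)$ all at most $e^{Cp}$.

For symmetric $K'\subset K$, the usual packing argument gives
$$N(K,K')\le3^p|K|/|K'|. \tag{8}$$
Put $\mathcal Q=(\mathcal X-\mathcal X)^\circ$. Then $|x^Tb|\le1$ for $x\in\mathcal X$ and $b\in\mathcal Q$, so $\mathcal Q\subset\mathcal P\subset\mathcal P-\mathcal P$.

**Lemma 7.** *Under (D2) there is a centered ellipsoid $\mathcal E$ such that $N(\mathcal P-\mathcal P,\mathcal E)$, $N(\mathcal E,\mathcal Q)$ and $N(\mathcal Q^\circ,\mathcal E^\circ)$ are at most $e^{Cp}$. In particular, Lemma 2 applies to $\mathcal E$.*

*Proof.* By Bourgain–Milman, Rogers–Shephard and (D2),
$$|\mathcal Q|\ge(c/4)^p|B|^2/|\mathcal X|\ge\{c/(4A)\}^p|\mathcal P|\ge\{c/(16A)\}^p|\mathcal P-\mathcal P| .$$
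So $N(\mathcal P-\mathcal P,\mathcal Q)\le e^{Cp}$ by (8). Take Milman's ellipsoid for $\mathcal Q$. ∎

Call a uniformly bounded sequence of non-random sets $G$ *thin* if $\log N(G,\eta B)=o(p)$ for every $\eta>0$. The next lemma removes the loss $e^{Cp}$ from the upper bound.

**Lemma 8.** *Let $G$ be convex with $0\in G$. If $N(G,\epsilon B)\le e^{Cp}$ for some sequence $\epsilon\to0$, then $G\cap MB$ is thin for every fixed $M$.*

*Proof.* Fix $0<\eta\le M$ and an integer $s\ge1$. Let $F$ be a maximal $\eta$-separated subset of $G\cap MB$, and put $\lambda=\eta/(8M)$. By convexity, $G$ contains all points
$$(1-\lambda)\sum_{i=0}^{s-1}\lambda^iv_i,\qquad v_0,\dots,v_{s-1}\in F .$$
Two strings that first differ at position $i$ give points at distance at least $\lambda^i\{(1-\lambda)\eta-2M\lambda\}\ge\lambda^s\eta/2$. This eventually exceeds $2\epsilon$, and then $(\#F)^s\le e^{Cp}$. Since $s$ is arbitrary, $\log\#F=o(p)$. ∎

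**Lemma 9.** *Assume (D1). Let $S=(np)^{-1/2}\sum_iZ_i\xi_i$, where the pairs $(X_i,\xi_i)$ are i.i.d., $|\xi_i|\le C$ and $\mathrm E(\xi_i|X_i)=0$. Then $\mathrm{Cov}(S)\preceq(C/p)\mathrm{Id}$ and $\mathrm E\|S\|^4\le C$. For every thin $G$, $\sup_{v\in G}|v^TS|=o_P(1)$.*

*Proof.* The moment bounds follow by expanding the sum. Let $\hat\Sigma=n^{-1}\sum_iZ_iZ_i^T$, and let $P$ project onto its eigenspaces with eigenvalues above 2. Then
$$\mathrm E\|PS\|^2\le\frac Cp\mathrm E\,\mathrm{tr}(P\hat\Sigma)\le\frac{2C}p\mathrm E\|\hat\Sigma-\mathrm{Id}\|_F^2\le\frac{2C\,\mathrm E\|Z\|^4}{np}\to0 .$$
Given the predictors, Hoeffding's inequality shows that $v^T(\mathrm{Id}-P)S$ is sub-Gaussian with variance parameter $C\|v\|^2/p$. Its maximum absolute value over an $\eta$-net of size $e^{o(p)}$ is therefore $o_P(1)$. Passing from the net to $G$ costs at most $\eta\|S\|$, and $\eta$ is arbitrary. ∎

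For a grid, define the $m\times m$ matrix $H_{jk}=\Gamma^{jk}\mathrm Ef_jf_k$. For a fixed grid its eigenvalues are bounded away from zero and infinity. Since $(\Gamma^{jk})$ is the precision matrix of a Brownian bridge,
$$g^THg=\mathrm E\sum_{j=0}^m\frac{(g_{j+1}f_{j+1}-g_jf_j)^2}{t_{j+1}-t_j},\qquad g\in\mathbb R^m, \tag{9}$$
where $g_0f_0=g_{m+1}f_{m+1}=0$.

If $g_j=g(t_j)$ for a function $g$, the sum in (9) is the squared $L^2(0,1)$ norm of the cell averages of $\partial_t(gf)$. It is thus at most $w_g(x)$. Consequently every grid containing $\tau$ satisfies
$$V_\tau\le(H^{-1})_{ll},\qquad V_{\rm loc}\le1/(\mathbf 1^TH\mathbf 1)\le(H^{-1})_{ll}. \tag{10}$$

Suppose $g\equiv1$, or $g$ ranges over a $C^3$-bounded set with common compact support. By (4), the functions $\partial_t(gf)$ then form a precompact subset of $L^2(0,1)$. Hence
$$\text{the sum in (9) converges to }w_g(x)\text{ as the mesh shrinks, uniformly in }x,\theta,g. \tag{11}$$

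**Lemma 10.** *For each $\eta>0$ there are a grid, a compact $J\subset(0,1)$ and a constant $C_\eta$, depending only on $\eta,A,\tau$, such that every $\theta\in\mathcal M(A)$ satisfies:*

*(a) $1/(\mathbf 1^TH\mathbf 1)\le V_{\rm loc}+\eta$;*

*(b) $(H^{-1})_{ll}\le1/I(g)+\eta\le V_\tau+\eta$ for some smooth $g$ supported in $J$, with $g(\tau)=1$ and $\|g\|_{C^3}\le C_\eta$.*

*Moreover, $c\le V_{\rm loc}\le V_\tau\le C$.*

*Proof.* By (4) and Cauchy–Schwarz, $c\le4\|f(1/2,X)\|_2^2\le I(1)\le C$. Part (a) then follows from (11).

For (b), choose $v\in\mathbb R^m$ with $v^THv=1$ and $v_l^2=(H^{-1})_{ll}$. By (9) and Cauchy–Schwarz, $\|v_jf_j\|_2^2\le t_j\wedge(1-t_j)$. With (10), this shows that $v_l^2$ is bounded away from zero and infinity, independently of the grid.

Let $\bar v$ be the linear interpolant of $v$, and let $\Delta$ be the mesh. Fix $0<\epsilon<\tau\wedge(1-\tau)$ and put $J_0=[\epsilon^2,1-\epsilon^2]$. For small $\Delta$, on the cells meeting $J_0$, $f$ is bounded below and so $|v_j|\le C_\epsilon$. On such a cell the difference quotient of $v_jf_j$ equals
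$$\dot{\bar v}f_{j+1}+v_j(f_{j+1}-f_j)/(t_{j+1}-t_j).$$
Hence $\int\dot{\bar v}^2\le C_\epsilon$ over these cells. The quotient differs from $\partial_t(\bar vf)$ by at most $C_\epsilon\Delta(1+|\dot{\bar v}|)$. For small enough $\Delta$ we obtain
$$\mathrm E\int_{J_0}\{\partial_t(\bar vf)\}^2dt\le(1+\epsilon)^2,\qquad\|\bar v(t)f(t,X)\|_2^2\le2\{t\wedge(1-t)\}\ \text{ on }J_0 .$$

Let $\chi$ be symmetric about $1/2$, zero on $(0,\epsilon^2]$, equal to $\log(t/\epsilon^2)/\log(1/\epsilon)$ on $[\epsilon^2,\epsilon]$, and one on $[\epsilon,1/2]$. The last display gives
$$I(\chi\bar v)^{1/2}\le1+\epsilon+2\{\log(1/\epsilon)\}^{-1/2}.$$
Choose $\epsilon$ small and then fix a fine grid. The functions $\chi\bar v$ lie in a bounded subset of a fixed finite dimensional space of Lipschitz functions. One mollifier therefore approximates all of them as closely as we wish in $H^1$. Dividing the mollified function by its value at $\tau$ proves (b). Finally, (10) and (b) give $V_{\rm loc}\le V_\tau\le C$. ∎

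The next lemma removes the loss $e^{Cp}$ from the lower bound. Bayesian Cramér–Rao inequalities for log-concave priors were studied by Aras et al. (2019). We need a version with an asymptotically exact constant.

**Lemma 11.** *Let $W$ be a compact symmetric convex subset of a $d$-dimensional Euclidean space, with standard Gaussian measure $\gamma(W)\ge e^{-Cp}$. Let $\lambda>1$. There is a prior on $\Omega=\lambda n^{-1/2}W$ with the following property. In any family that is differentiable in quadratic mean, with total information at most $nI_0\,\mathrm{Id}$ on $\Omega$, the Bayes risk for squared error is at least*
$$\frac{d-2Cp/\log\lambda}{n(I_0+1/\lambda)} .$$

*Proof.* Let $\pi_\sigma$ be $N(0,\sigma^2\mathrm{Id})$ conditioned on $\Omega$. Put $v=\int\|b\|^2d\pi_\sigma$ and $\phi(\sigma)=-\log\gamma(\Omega/\sigma)\ge0$. Differentiation gives $\sigma\phi'(\sigma)=d-v/\sigma^2$. Since $\phi(\lambda/\sqrt n)\le Cp$, some $\sigma\in[\sqrt{\lambda/n},\lambda/\sqrt n]$ satisfies
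$$v/\sigma^2\ge d-2Cp/\log\lambda .$$
Use this prior. It is centered, and its Poincaré constant is at most $\sigma^2$ (Brascamp and Lieb, 1976).

The Bayes estimator $\hat b$ is bounded. Put $\mu(b)=\mathrm E_b\hat b$ and $w=\sum_j\mathrm{Var}_{\pi_\sigma}(\mu_j)$. The integrated squared bias is at least $(\sqrt v-\sqrt w)^2$. The Cramér–Rao inequality gives $\mathrm{Var}_b(\hat b_j)\ge\|\nabla\mu_j(b)\|^2/(nI_0)$. By the Poincaré inequality, the integrated variance is then at least $w/(nI_0\sigma^2)$. Minimizing the sum over $w$ gives $v/(1+nI_0\sigma^2)$. The claim follows because $\sigma^{-2}\le n/\lambda$. ∎

### A.2 Approximating a convex projection by a linear one

In this subsection assume (D1). Fix a grid, an isotropic $\theta\in\mathcal M(2A)$ and an accurate non-random pilot. We also write $\theta$ for $(\theta_1,\dots,\theta_m)$. Let $U_i=F_Y(Y_i|X_i)$, and define $\mathbf S=(S_1,\dots,S_m)$ by
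$$S_j=(np)^{-1/2}\sum_iZ_if_j(X_i)\sum_k\Gamma^{jk}(t_k-1\{U_i\le t_k\}).$$
Lemma 9 applies to all bounded linear combinations of the $S_j$.

If $w$ is bounded and $\|w\|_2\to0$, then $\mathrm E[wZZ^T]$ has bounded operator norm and trace norm at most $\mathrm E|w|\|Z\|^2=o(p)$. Therefore
$$\|\mathrm E[wZZ^T]\|_F^2=o(p). \tag{12}$$
Together with (5), this gives
$$\|\mathbf H-H\otimes\mathrm{Id}\|_F^2=o(p),\qquad\|p\,\mathrm{Cov}(\mathbf S)-H\otimes\mathrm{Id}\|_F^2=o(p). \tag{13}$$
The eigenvalues of $\mathbf H$ are bounded away from zero and infinity.

We next linearize $\check\theta$. By (4), $f\le C\{t(1-t)\}^{2/3}$. So the conditional density of $Y$, whose derivative is $f\partial_tf$, is uniformly Lipschitz. With $\delta=\bar\theta-\theta$, it follows that
$$\big\|F_Y(Z^T\bar\theta_k|X)-t_k-\bar f_kZ^T\delta_k\big\|_2\le Ce_1(e_1+e_2)=o(r).$$
Since $\|\mathrm E(Zw)\|\le\|w\|_2$ for every $w$, we get $\|\mathrm E\psi+\mathbf H\delta\|=o(r)$.

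Let $\psi^0$ be $\psi$ with the true values in place of the pilot. Then $\mathrm E\psi^0=0$, and by Cauchy–Schwarz and (D1),
$$\mathrm E\|\psi-\psi^0\|^2\le C\sum_k\mathrm E\big[\|Z\|^2\{(\bar f_k-f_k)^2+|Z^T\delta_k|\}\big]=o(p).$$
Hence
$$\check\theta-\theta=r\mathbf H^{-1}\mathbf S',\qquad\text{where }\mathrm E\|\mathbf S'-\mathbf S\|^2\to0. \tag{14}$$

**Lemma 12.** *Let $\mathcal K'$ be a possibly random closed convex set containing $\theta$, and put $\mathcal U=(\mathcal K'-\theta)/r$. Let $\Pi$ be a non-random orthogonal projection of rank $d$ on $\mathbb R^{p+1}$, with complement $\Pi^\perp$. Define*
$$u^\circ=(H^{-1}\otimes\Pi)\mathbf S+\Big(\frac{\mathbf 1\mathbf 1^T}{\mathbf 1^TH\mathbf 1}\otimes\Pi^\perp\Big)\mathbf S .$$
*Suppose that*

*(i) $\mathrm{dist}(u^\circ,\mathcal U)=o_P(1)$;*

*(ii) for each $M$, the vectors $\Pi^\perp(u_j-u_1)$ with $u\in\mathcal U$ and $\|u\|\le M$ lie in a thin set.*

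*Then the estimator (7), with $\mathcal K'$ in place of $\mathcal K$, satisfies*
$$n\mathrm E\|\hat\theta_l-\theta_l\|^2=d\,(H^{-1})_{ll}+\frac{p-d}{\mathbf 1^TH\mathbf 1}+o(p). \tag{15}$$

*Proof.* The vector $\hat u=(\hat\theta-\theta)/r$ minimizes $\Psi(u)=\frac12u^T\mathbf Hu-u^T\mathbf S'$ over $\mathcal U$. Since $0\in\mathcal U$, we have $\|\hat u\|\le C\|\mathbf S'\|$.

The covariance of $u^\circ$ is at most $(C/p)\mathrm{Id}$. So (13) and (14) give $\nabla\Psi(u^\circ)=\mathbf G+o_P(1)$, where
$$\mathbf G=(H\otimes\mathrm{Id})u^\circ-\mathbf S=\Big\{\Big(\frac{H\mathbf 1\mathbf 1^T}{\mathbf 1^TH\mathbf 1}-\mathrm{Id}\Big)\otimes\Pi^\perp\Big\}\mathbf S .$$
The blocks $G_j$ lie in the range of $\Pi^\perp$ and sum to zero. Thus $\mathbf G^Tu^\circ=0$. By (ii) and Lemma 9,
$$\mathbf G^T\hat u=\sum_jG_j^T\Pi^\perp(\hat u_j-\hat u_1)=o_P(1).$$
Consequently
$$\Psi(\hat u)-\Psi(u^\circ)=\tfrac12(\hat u-u^\circ)^T\mathbf H(\hat u-u^\circ)+o_P(1).$$
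By (i), the left side is at most $o_P(1)$. So $\hat u-u^\circ=o_P(1)$.

The convergence also holds in mean square, because $\|\mathbf S\|^2$ and $\|\mathbf S'\|^2$ are uniformly integrable. Finally, (13) shows that $p\,\mathrm E\|u_l^\circ\|^2$ equals the right side of (15). ∎

### A.3 Proof of Theorem 1

Take $\mathcal E$ from Lemma 7. Let $\mathcal L(\epsilon)\subset\mathbb R^p$ be the span of its semi-axes longer than $\epsilon$, so that $\dim\mathcal L(\epsilon)=\nu(\epsilon)$. We identify $\mathbb R^p$ with the slope coordinates of $\mathbb R^{p+1}$.

Decreasing $T$ strengthens both inequalities. It therefore suffices to prove them with $T^2$ in place of $T$, assuming $T\to\infty$ and $T\le r^{-1/4}$. Lemma 2 gives
$$k(T^2r)-o(p)\le\nu(Tr)\le\nu(r/T)\le k(r/T^2)+o(p). \tag{16}$$
Fix a small $\eta>0$, and apply Lemma 10 to $\theta^*$.

*Upper bound.* Consider any sequence $\theta\in\mathcal N(\theta^*)$, and use $\theta^*$ as the pilot. Then $e_1,e_2=O(r^{2/3})$, so the pilot is accurate. By (12), $\theta$ is isotropic. Its matrix $H$ differs from that of $\theta^*$ by $o(1)$.

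Apply Lemma 12 with $\Pi$ the projection onto $\mathcal L=\mathcal L(r/T)$ and with $\mathcal K'=\mathcal K+\mathcal L^m$. This closed convex set consists of the $\vartheta$ whose increments $(a,b)$ satisfy $a\ge0$ and $b\in a\mathcal P+\mathcal L$. It is invariant under adding a common vector to all the planes. Hence $u^\circ\in\mathcal U$, which gives (i).

For (ii), let $\vartheta=\theta+ru\in\mathcal K'$ with $\|u\|\le M$. The intercepts of $\vartheta_j-\vartheta_1$ and $\theta_j-\theta_1$ are bounded. So the slope part of $\Pi^\perp(u_j-u_1)$ belongs to
$$Cr^{-1}\Pi^\perp(\mathcal P-\mathcal P)\cap2MB .$$
Since $\Pi^\perp\mathcal E\subset(r/T)B$, the first set is covered by $e^{Cp}$ balls of radius $C/T\to0$. Lemma 8 shows that the intersection is thin. Adding one bounded intercept coordinate preserves thinness.

Now (15) and Lemma 10 give
$$nR_n\le\nu(r/T)V_\tau+\{p-\nu(r/T)\}V_{\rm loc}+\eta p+o(p).$$
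Use (16) and let $\eta\downarrow0$.

*Lower bound.* Let $g$ be as in Lemma 10(b). By (10), $1/I(g)\ge V_\tau-\eta$.

By (11), $w_g$ is uniformly approximated by linear combinations of finitely many products $f_jf_k$. So (5) implies that all but $o(p)$ eigenvalues of $\mathrm E[w_gXX^T]$ are at most $I(g)+\eta$. The same holds with $1$ in place of $g$. We may therefore choose subspaces $\mathcal L'\subset\mathcal L(Tr)$ and $\mathcal L''\subset\mathcal L(Tr)^\perp\cap\mathbb R^p$, each of codimension $o(p)$, such that, as quadratic forms,
$$\mathrm E[w_gXX^T]\preceq\{I(g)+\eta\}\mathrm{Id}\ \text{ on }\mathcal L',\qquad\mathrm E[w_1XX^T]\preceq\{I(1)+\eta\}\mathrm{Id}\ \text{ on }\mathcal L''. \tag{17}$$

Put $W=\{b:\|X^Tb\|_4\le C_0\sqrt p\}$ with $C_0^4=6A$, and note that $W\subset C_0\sqrt pB$. For a standard Gaussian vector $b$ in any subspace, the mean of $\|X^Tb\|_4^4$ is at most $3Ap^2$. So $W$ has Gaussian measure at least $1/2$ in every subspace. Set $W''=W\cap\mathcal L''$.

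With $s=C_0\sqrt n/T$ we have $W\cap\mathcal L'\subset s\mathcal E$. This set is thus covered by $e^{Cp}$ translates of $s\mathcal Q$. One of the resulting convex pieces, say $W_1$, has Gaussian measure at least $e^{-Cp}/2$ in $\mathcal L'$. By log-concavity and symmetry, $(W_1-W_1)/2$ has at least the same measure. It is contained in
$$W'=W\cap s\mathcal Q\cap\mathcal L' .$$

Give $b'$ and $b''$ the independent priors of Lemma 11 for $W'$ and $W''$, with $\lambda=\sqrt T$. Consider the models
$$Q_Y(t|x)=z^T\theta^*(t)+g(t)\,x^Tb'+x^Tb'' .$$
On the support of the prior,
$$\sup_{x\in\mathcal X}|x^Tb'|\le C_0/\sqrt T\to0,\qquad\|X^Tb'\|_4+\|X^Tb''\|_4\le2C_0\sqrt T\,r=o(r^{2/3}).$$
The function $f$ of this model is $f_b=f^*/(1+f^*\dot g\,x^Tb')$, where $f^*$ belongs to $\theta^*$. It equals $f^*$ off $J$, and it converges to $f^*$ uniformly on $J$ together with two $t$-derivatives. So for large $n$ all these models are non-crossing and belong to $\mathcal N(\theta^*)$.

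Differentiating the identity $F_Y(Q_Y(t|x)|x)=t$ shows that the scores for $b'$ and $b''$ are the projections onto $\mathcal L'$ and $\mathcal L''$ of
$$-X\,\partial_t(gf_b)(U,X)\qquad\text{and}\qquad-X\,\partial_tf_b(U,X).$$
Each family is differentiable in quadratic mean when the other parameter is fixed. For $b'$, the density is continuously differentiable in the parameter and the score is bounded. For $b''$, we have location families whose root densities are bounded in $H^1(\mathbb R)$, by (4).

By (17), the two informations per observation have operator norms at most $I(g)+2\eta$ and $I(1)+2\eta$ for large $n$.

The target is $\theta^*(\tau)+b'+b''$, and $b'$ and $b''$ lie in orthogonal subspaces. The Bayes risk is therefore the sum of the Bayes risks for $b'$ and $b''$. Revealing one parameter cannot increase the risk for the other. Lemma 11 gives
$$nR_n\ge\frac{\nu(Tr)}{I(g)+2\eta}+\frac{p-\nu(Tr)}{I(1)+2\eta}-o(p)\ge\nu(Tr)V_\tau+\{p-\nu(Tr)\}V_{\rm loc}-C\eta p-o(p).$$
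Use (16) and let $\eta\downarrow0$.

Along a non-critical sequence, $k(r/T)-k(Tr)=o(p)$ for some $T\to\infty$, by a diagonal argument. This gives the last assertion of the theorem. ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3(a).* Choose $T\to\infty$ so slowly that all terms in (16) equal $k(r)+o(p)$. Apply Lemma 12 with $\mathcal K'=\mathcal K$ and $\Pi$ the projection onto $\mathcal L(r/T)$. Condition (ii) was verified above for a larger set.

For (i), let $\Pi_0$ project onto $\mathcal L(Tr)$, and write $\tilde S_j=\sum_k(H^{-1})_{jk}S_k$. The rank of $\Pi-\Pi_0$ is $o(p)$, so $(\Pi-\Pi_0)\tilde S_j=o_P(1)$. Fix $a>0$. On the event $\|\tilde S_j\|\le M$, convex duality gives
$$\mathrm{dist}\Big(\Pi_0\tilde S_j,\frac ar\mathcal Q\Big)=\sup_{\|v\|\le1}\Big\{v^T\Pi_0\tilde S_j-\frac ar\sup_{b\in\mathcal Q}v^Tb\Big\}\le\sup\Big\{v^T\tilde S_j:v\in B\cap\frac{Mr}a\Pi_0\mathcal Q^\circ\Big\}.$$
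The inequality holds because only $v\in(Mr/a)\mathcal Q^\circ$ can make the middle expression positive.

Since $\Pi_0\mathcal E^\circ\subset(Tr)^{-1}B$, Lemmas 7 and 8 show that the last index set is thin. By Lemma 9 the distance is $o_P(1)$.

Thus, up to a common vector and $o_P(1)$, every $u_j^\circ$ lies in $(a/r)\mathcal Q$. Perturbations from this set move each plane by at most $a$ on $\mathcal X$. Adjacent true planes are at least $(t_{j+1}-t_j)/A$ apart, so a small enough $a$ preserves their order. This proves (i). The result follows from (15) and Lemma 10. ∎

*Proof of Theorem 3(b).* Hold out $n_0=\lceil nr^{1/2}\rceil$ observations, and consider levels in a compact subset of $(0,1)$. The expected excess check loss at displacement $\delta$ is at least $c\|\delta\|^2-C\|\delta\|^3$, by (4) and the moment assumption. By symmetrization and contraction, the expected supremum of its empirical fluctuation over $\|\delta\|\le\rho$ is at most $C\rho\sqrt{p/n_0}$. Convexity then shows that the Koenker–Bassett estimate has error $O_P(\sqrt{p/n_0})$. Taking these estimates as $\bar\theta_j$ gives $e_1=O_P(r^{3/4})$.

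Estimate $1/f_j(x)$ by the difference quotient of the fitted planes at $t_j$ and $t_j+r^{3/8}$, clipped to the range allowed by (4). This gives $e_2=O_P(r^{3/8})$, and so $e_1(e_1+e_2)=O_P(r^{9/8})$. Apply (a) conditionally to the remaining $n(1-o(1))$ observations. ∎

*Proof of Theorem 4.* Apply Lemma 12 with $\Pi=\mathrm{Id}$, so that (ii) is trivial. The matrix Chernoff inequality (Tropp, 2012), applied after truncating at $\|Z_i\|^2\le n/\log n$, gives $\|\hat\Sigma\|_{op}=O_P(1)$.

Given the predictors, $rZ_i^Tu_j^\circ$ is sub-Gaussian with variance parameter $C\|\hat\Sigma\|_{op}\|Z_i\|^2/n$. This is $o_P(1/\log n)$ uniformly in $i$, so $\max_{i,j}|rZ_i^Tu_j^\circ|=o_P(1)$. Hence the planes $\theta+ru^\circ$ are ordered on the observed hull with probability tending to one, which gives (i).

By (15), $n$ times the risk is $p(H^{-1})_{ll}+o(p)$. Taking $\mathcal K'$ to be the whole space gives the same value for $\check\theta$. The inequality follows from (10). ∎
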